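\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
\textbf{\Large On nearly time-optimal robust feedback\\ for linear systems with unknown constant coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study the local robust feedback synthesis for the system $\dot x=Ax+Bu$, $|u|\le1$, where $B$ is known and the constant matrix $A$ is an unknown element of a compact convex set. No structure of the perturbation is assumed. For $r=\rank B\ge2$ we prove that one static feedback steers all these systems to the origin in finite time if and only if each of them is controllable. Near the origin, the time of motion is at most a constant multiple of the optimal time for the true $A$. If $\rank(B,AB)=2r$ on the whole set, this constant can be any number greater than $1$. For a scalar control, controllability does not guarantee a time of motion that tends to zero with the initial point, and we give a sufficient condition which covers all small constant perturbations. The results are applied to coupled pendulums with unknown stiffness and friction.

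\section{Introduction and Problem Statement}

In the synthesis problem one looks for a bounded control, a function of the current state alone, which brings every point near the origin exactly to the origin in finite time. Korobov and Revina \cite{KR} asked how large an unknown perturbation of the coefficients such a control can tolerate. They obtained a sufficient bound for perturbations of a special shape: outside the rows containing controls, the perturbation lies in the diagonal blocks of the canonical form and vanishes above the superdiagonal. Here we find, for multidimensional control, the exact range of admissible \emph{constant} perturbations of arbitrary shape. Under a rank condition we also show that ignorance of the coefficients costs an arbitrarily small fraction of the optimal time.

The controllability function method goes back to \cite{K79} and was developed for linear systems in \cite{KS}. It uses a function $\Theta(x)$ whose derivative along the closed loop is at most a negative constant, so that $\Theta$ bounds the time of motion. The same problem is studied under the name of finite-time stabilization \cite{BB}.

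We consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^r,\quad |u|\le1,\quad A\in\cA .
\end{equation}
Here $|\cdot|$ is the Euclidean norm, $B$ is a known matrix of rank $r$, and $\cA$ is a nonempty \emph{compact convex} set. The matrix $A$ is constant and unknown. We assume $r<n$ and $n\ge3$, which excludes only the fully actuated and the planar systems. By $T^*(x,A)$ we denote the least time in which $x$ can be steered to the origin when $A$ is known.

The difficulty is already visible in the system
\begin{equation}\label{ex}
\dot x_1=x_2+\rho x_3,\qquad \dot x_2=x_3,\qquad \dot x_3=u,\qquad |\rho|\le\Delta .
\end{equation}
Suppose for a moment that $\rho$ may vary, and take $\rho=\Delta\operatorname{sign}x_3$. A motion from $(\delta,0,0)$, $\delta>0$, to the origin satisfies $0=x_1(T)\ge\delta+(\Delta-T)\int_0^T|x_3|\,dt$. Hence $T>\Delta$, however small $\delta$ is. So variable perturbations, which are allowed in \cite{KR}, need a structural restriction. A smooth controllability function common to all constant $\rho$ would also serve for variable $\rho$, so no such function exists. Our controllability function will depend on $A$, while the control will not.

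Bounds for structured perturbations were found in \cite{KR14,KR}. Homogeneous finite-time feedbacks and their robustness to matched and to certain mismatched perturbations are treated in \cite{PEP,ZPZ}. In \cite{WCM} finite-time feedbacks for a known system are derived from optimal control. For asymptotic stabilization, the relation between controllability for all parameter values and robust stabilizability was examined in \cite{Pet}, and admissible patterns of uncertain entries were described in \cite{Wei}. In \cite{HD} a continuous static feedback makes a countable family stable, though not asymptotically, and time-varying feedback is used to obtain convergence. Compact families can be stabilized by controllers with memory \cite{FB,SHW}, and in discrete time static feedback may fail \cite{SHW}. We know of no published static feedback giving finite-time convergence for all constant $\rho$ in \eqref{ex}, for any $\Delta>0$.

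\begin{definition}\label{def}
A control $u(x)$, continuous for $x\ne0$, with $|u|\le1$ and $u(0)=0$, solves the \emph{local robust feedback synthesis} if there is a neighborhood $Q$ of the origin with the following property. For each $A\in\cA$, the trajectories of $\dot x=Ax+Bu(x)$ starting at $x_0\in Q$ reach the origin, and the supremum $T(x_0,A)$ of their arrival times is finite and tends to $0$ as $x_0\to0$.
\end{definition}

Controllability of every pair $(A,B)$ is clearly necessary. Theorem \ref{main} says that for $r\ge2$ it is sufficient, and compares $T$ with $T^*$. The reason is that a feedback which oscillates rapidly in space acts differently, on average, on different systems. We show that this average action can be prescribed almost arbitrarily without leaving the constraint $|u|\le1$. The proof borrows the equivalent control of sliding mode theory \cite{Ut}, homogenization of scalar equations \cite{Pic}, the observation space of \cite{HK}, and corrugations of the kind used in convex integration \cite{Gr}.

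In Section 2 we construct a controllability function close to $T^*$. Section 3 contains the main theorems and their proofs. Section 3.4 gives a counterexample for scalar control, and Section 3.5 treats the pendulums.

\section{Background: Controllability Functions and the Optimal Time}

After a linear change of the state we have $x=(y,v)\in\R^{n-r}\times\R^r$, and \eqref{sys} becomes
\[
\dot y=F_Ax,\qquad \dot v=G_Ax+u .
\]
The possible nonzero rest points lie in the cone
\[
Z=\{x\ne0:\ F_Ax=0\ \text{for some}\ A\in\cA\}.
\]
In this section all pairs $(A,B)$ are controllable. Then $F_A$ has rank $n-r$ and $F_AB\ne0$.

We write $F_A=\lambda_AF$. If $r\ge2$, or if no two distinct matrices $F_A$ are proportional, we put $\lambda_A=1$. Otherwise we let $\lambda_A$ be a linear functional of $F_A$ with $\lambda_A\ge1$ on $\cA$; it exists by convexity. In both cases $F$ runs over a compact convex set $P$, and the pairs $(\hat F,B)$ with $\hat F=\binom F0$ are controllable.

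A function of $x$ and a parameter is called \emph{regular} if it and all its derivatives in $x$ are jointly continuous. For a regular $\Theta(x,F)$ we put
\[
p=\nabla_v\Theta,\qquad D\Theta=\nabla_y\Theta\cdot Fx,\qquad\text{so that}\qquad
\dot\Theta=\lambda_AD\Theta+p\cdot(G_Ax+u).
\]
An index or a prime on $\Theta$ is carried over to $p$. A star on a matrix denotes transposition. All estimates are uniform in $A$ and $F$.

\begin{lemma}\label{theta}
Let $0<\eps<1/10$. There are constants $\rho_1,C>0$ and a smooth function $\Theta(x,F)>0$, defined for $0<|x|\le\rho_1$ and $F\in P$ and tending to $0$ as $x\to0$, with the following properties.
\begin{enumerate}
\item[(a)] $D\Theta\le-(1-\eps)+|p|$.
\item[(b)] $\Theta(\lambda x)\le\lambda^C\Theta(x)$ for $\lambda\ge1$. For each $\eta>0$, $\Theta(x/(1+\eta))\le\lambda_AT^*(x,A)$ near the origin.
\item[(c)] $|p|\le C$, $|B^*\hat F^*\nabla\Theta|\le C/\Theta$ and $|\nabla\Theta|\le C\Theta^{1-n}$. If a unit vector $\xi$ is orthogonal to the ranges of $B,\dots,\hat F^{k-1}B$, then $|\xi\cdot x|\le C\Theta^{k+1}$. In particular $|y|\le C\Theta^2$.
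\item[(d)] If $p(\cdot,F)\ne0$ on a segment in the domain, the curve traced by $p/|p|$ along it has length at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use a weight $f(t/\theta)$ as in \cite{KS}, but not a quadratic form. Let $f$ be continuous, equal to $1$ on $[0,1]$, linear on $[1,1+\eps]$, and zero afterwards. For $0<\theta\le1$ put
\[
L(\theta,\xi)=\bigl(|B^*\xi|^2+\theta^{2n}|\xi|^2\bigr)^{1/2},\qquad
|\xi|_\theta=\sum_{k=0}^{n-1}\theta^k|B^*\hat F^{*k}\xi|,
\]
\[
h(\theta,\xi)=\int_0^\infty f(t/\theta)L(\theta,e^{-\hat F^*t}\xi)\,dt,\qquad
I=\frac1{\eps\theta}\int_\theta^{(1+\eps)\theta}L(\theta,e^{-\hat F^*t}\xi)\,dt .
\]
Controllability gives $\theta^{n-1}|\xi|=O(|\xi|_\theta)$. The function $s\mapsto B^*e^{-\hat F^*\theta s}\xi$ solves a linear equation of order $n$ with bounded constant coefficients. By compactness, its $L^1$ norm on a fixed interval is equivalent to the norm $|\xi|_\theta$ of its initial data. Hence $I\asymp h/\theta\asymp|\xi|_\theta$. Differentiation in $\theta$ and integration by parts give
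\begin{equation}\label{hh}
I\le h_\theta\le(1+\eps+O(\theta))I,\qquad \hat F^*\xi\cdot\nabla_\xi h=L(\theta,\xi)-I .
\end{equation}
Being an integral of Euclidean norms, $h(\theta,\cdot)$ is the support function of a smooth convex body $Q_\theta$ of positive curvature. These bodies grow with $\theta$ and shrink to $0$ as $\theta\to0$. Define $\Theta$ by $x\in\partial Q_\Theta$. It is smooth, and if $\xi$ is the outer normal at $x$, then $x=\nabla_\xi h$ and $\nabla\Theta=\xi/h_\theta$. By \eqref{hh},
\[
D\Theta=\frac{L-I}{h_\theta}\le|p|-\frac1{1+\eps}+O(\Theta).
\]
This proves (a) for small $\rho_1$. The equivalences $h_\theta\asymp h/\theta\asymp|\xi|_\theta$ prove (c) and the first part of (b).

The body $Q_\theta$ contains every point which $\dot x=\hat Fx+Bu$, $|u|\le1$, can steer to $0$ in time $\theta$. For small $x$ we have $|G_Ax+u|\le1+\eta$ along an optimal trajectory of \eqref{sys}. Multiplying time by $\lambda_A$ gives the second part of (b).

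Integrals of globally subanalytic functions are, as functions of parameters, definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{CLR}. This applies to $h$ for bounded $F$, and hence to $\Theta$ and $p$. In a definable family of functions of one variable, the number of intervals of monotonicity is uniformly bounded \cite{DM}. Applying this to the components of $p/|p|$ on segments proves (d).
\end{proof}

\section{The Solution of the Robust Synthesis Problem}

\begin{theorem}\label{main}
Let $r\ge2$. The local robust feedback synthesis for \eqref{sys} is solvable if and only if $(A,B)$ is controllable for every $A\in\cA$. In this case there are a solution $u\in C^\infty(\R^n\setminus\{0\})$, a constant $C_*$ and a neighborhood $Q$ of the origin such that
\begin{equation}\label{opt}
T(x_0,A)\le C_*\,T^*(x_0,A)\qquad\text{for all }x_0\in Q,\ A\in\cA .
\end{equation}
If in addition $\rank(B,AB)=2r$ for all $A\in\cA$, then such $u$ and $Q$ exist for every $C_*>1$.
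\end{theorem}

\begin{theorem}\label{scalar}
Let $r=1$. Suppose that for every $A\in\cA$ the pair $(A,B)$ is controllable and the hyperplane spanned by $B,AB,\dots,A^{n-2}B$ does not meet $Z$. Then there is a solution $u\in C^\infty(\R^n\setminus\{0\})$ satisfying \eqref{opt} for some $C_*$ and $Q$. If in addition no two distinct matrices $F_A$ are proportional, then such $u$ and $Q$ exist for every $C_*>1$.
\end{theorem}

The hyperplane condition holds for a single controllable pair and is open. Thus Theorem \ref{scalar} covers all sufficiently small constant perturbations of a controllable system, for instance \eqref{ex} with small $\Delta$.

Only sufficiency needs proof, so in Sections 3.1--3.3 all pairs are controllable. We fix a smooth nondecreasing function $\Pi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Periodic means $1$-periodic, and integrals in $\vt$ are taken over a period.

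\subsection{Imitation of a control which depends on the unknown matrix}

A \emph{cell} consists of a compact set $W\subset\R^n$, a subspace $V\subset\R^r$, a smooth control $u_0(x)$, a number $M>0$, and a linear function $\tau(x)$, called the \emph{clock}. With $f_A=Ax+Bu_0(x)$, we require
\[
\tau(BV)=0,\qquad \nu_A(x):=\tau(f_A(x))>0\quad\text{on }W\times\cA .
\]
A \emph{correction} is a smooth function $k(x)\in V$, independent of $A$, with $|k|\le M$. Let $s(x)$ be the orthogonal projection of $v$ on $V$. Under the control $u_0+k$ we may take $\tau$ as time. Writing a prime for $d/d\tau$, we get
\begin{equation}\label{slope}
x'=Y_A(x)+Bw,\qquad s'=w,\qquad Y_A=\frac{f_A-Bs(f_A)}{\nu_A},
\end{equation}
with $w=(s(f_A)+k)/\nu_A$. More generally, we call any continuous $w:W\times\cA\to V$ a \emph{slope}. Its \emph{arcs} are the solutions of \eqref{slope}, for any $A$, that lie in $W$. We write $w\in\cK$, and say that $w$ can be \emph{imitated}, if for every $\delta>0$ there is a correction all of whose arcs satisfy
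\begin{equation}\label{defect}
\Bigl|\int\bigl(s'-w(x,A)\bigr)\,d\tau\Bigr|\le\delta .
\end{equation}
For a periodic function $U(\vt)$ put $\langle U\rangle=(\int U^{-1}d\vt)^{-1}$ if $U$ has no zeros, and $\langle U\rangle=0$ otherwise. Convergence of arcs means uniform convergence together with convergence of their intervals and their matrices $A$.

\begin{lemma}\label{rules}
(i) Let $w_j\in\cK$ be uniformly bounded. If every limit of arcs of $w_j$, as $j\to\infty$ along a subsequence, is an arc of a slope $w$, then $w\in\cK$. In particular $\cK$ is closed under uniform limits.

(ii) If $w_0,w_1\in\cK$ and $\chi(x)\in[0,1]$ is smooth, then $(1-\chi)w_0+\chi w_1\in\cK$. If $w_0$ is the slope of $k=0$, the imitating corrections can be taken to vanish outside $\supp\chi$.

(iii) Let $\sigma(x,A)$ be regular, and let $U(x,A,\vt)$ be continuous, and periodic and Lipschitz in $\vt$. Then $\langle U\rangle$ is continuous. Suppose that $\sigma'=U(x,A,\omega\sigma)$ along a convergent sequence of arcs, with $\omega\to\infty$. Then $\sigma'=\langle U\rangle$ along the limit. If $U$ has no zeros, then for any continuous periodic $S(x,A,\vt)$ the functions $S(x,A,\omega\sigma)$ converge weakly to $\langle U\rangle\int SU^{-1}d\vt$.
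\end{lemma}

\begin{proof}
(i) By the Arzel\`a--Ascoli theorem, for large $j$ all arcs of $w_j$ satisfy \eqref{defect} with $\delta/2$. Fix such a $j$. Limits of arcs of more and more accurate imitations of $w_j$ are arcs of $w_j$. By compactness again, a sufficiently accurate imitation satisfies \eqref{defect}.

(ii) Let $k_0,k_1$ imitate $w_0,w_1$ with accuracy $\omega^{-2}$. Put $k=(1-\rho)k_0+\rho k_1$, where
\[
\rho(x)=\sum_{j\in\mathbb Z}\Pi\bigl(\omega(\omega\tau-j)\bigr)\,\Pi\bigl(\omega(j+\chi(x)-\omega\tau)\bigr).
\]
Arcs of corrections are uniformly Lipschitz. So for large $\omega$ both $\omega\tau$ and $\omega\tau-\chi$ increase along them at a rate at least $\omega/2$. An arc therefore splits into $O(\omega)$ pieces on which $\rho\equiv0$ or $\rho\equiv1$, and a remainder of total length $O(1/\omega)$. Hence $\int(s'-(1-\rho)w_0-\rho w_1)\,d\tau=O(1/\omega)$. The mean of $\rho-\chi$ over each full period of $\omega\tau$ is $O(1/\omega)$. By equicontinuity, $\int(\rho-\chi)(w_1-w_0)\,d\tau\to0$ uniformly.

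(iii) A solution of $\sigma'=U_0(\omega\sigma)$ advances by $\langle U_0\rangle\Delta\tau+O(1/\omega)$. The number $\langle U_0\rangle$ is monotone in $U_0$, and $\langle U_0\pm\delta\rangle\to\langle U_0\rangle$ as $\delta\to0$ if $U_0$ is Lipschitz. This gives continuity. Freezing $(x,A)$ on a short interval and comparing with $U_0\pm\delta$ gives the limit equation. The last statement follows by taking $\sigma$ as the variable of integration.
\end{proof}

Let $V=\R b$ with $|b|=1$. We identify $V$ with $\R$, so that $s=b\cdot v$. We call $u_0$ \emph{special} if near $W$ it is a polynomial in $x$ plus a nonzero multiple of $(e^s,e^{2s},\dots,e^{rs})$. Special controls are uniformly dense on compact sets.

\begin{lemma}\label{imit}
Let $V=\R b$, let $u_0$ be special, and let $|s(f_A)|+\nu_A<M$ on $W\times\cA$. Then every continuous function $w(x,F)$ with $|w|\le1$ belongs to $\cK$.
\end{lemma}

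\begin{proof}
\emph{1. Constants.} Let $|\kappa|\le1$, $\sigma=s-\kappa\tau$ and $k=M\sin2\pi\omega\sigma$. The corresponding function $U$ changes sign, so $\kappa\in\cK$ by Lemma \ref{rules}(i),(iii). By (ii), $\cK$ is convex and contains all smooth $w(x)$ with $|w|\le1$. Let $\mathcal C$ be the uniform closure of $\bigcup_{t>0}t\cK$, and put $\cS=\mathcal C\cap(-\mathcal C)$. This is a closed linear space containing the constants and the coordinates $x_i$.

\emph{2. $\cS$ is a lattice.} Let $w\in\cK$. Take a smooth periodic $\chi$ with values in $[0,1]$, with maximum $1$, and supported in an interval of length $\delta$. Apply Lemma \ref{rules} to the slopes $(1-\chi(\omega s))w+\chi(\omega s)$, with $\sigma=s$. The limit slope is $0$ where $w\le0$, and lies between $w/(1+\delta w)$ and $w/(1-\delta)$ where $w>0$. Letting $\delta\to0$ gives $\max(w,0)\in\cK$. Similarly $\min(w,0)\in\cK$. Hence $\cS$ is a lattice. By the lattice form of the Stone--Weierstrass theorem, it contains every continuous function that takes equal values at points not separated by $\cS$.

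\emph{3. If $w\in\cS$ and $|w|\le1$, then $w\in\cK$.} We may assume $|w|<1$. Define a positive $\phi\in\cS$ by
\[
\frac1{1+w}=\frac12+\frac1\phi .
\]
After an arbitrarily small change of $\phi$, and hence of $w$, we have $t\phi\in\cK$ for some $t>0$. Then $w_1=-(1-\delta)+\delta t\phi\in\cK$. Let $\sigma=s+(1-\delta)\tau$. Let $\chi$ be a periodic cutoff equal to $1$ on an interval of length $\delta t$ and supported in one of length $\delta t+\delta^2$. For the slopes $\chi(\omega\sigma)w_1+1-\chi(\omega\sigma)\in\cK$ we have
\[
U=\chi\,\delta t\phi+(1-\chi)(2-\delta),\qquad \int U^{-1}d\vt=\frac1\phi+\frac12+O(\delta).
\]
The limit slope is $\langle U\rangle-(1-\delta)=w+O(\delta)$. Hence $w\in\cK$.

\emph{4. $\cS$ is closed under differentiation.} Let $\psi$ be regular near $W$ and belong to $\cS$. Write $\partial_b$ for the derivative along $Bb$. Let $|\kappa|<1$ and $\sigma=s-\kappa\tau-\delta\psi$, with small $\delta$ of either sign. By Steps 2 and 3, $\sin2\pi\omega\sigma\in\cK$. For these slopes
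\[
U=(1-\delta\partial_b\psi)\sin2\pi\vt-\kappa-\delta Y_A\psi
\]
changes sign. Thus $w_\delta=(\kappa+\delta Y_A\psi)/(1-\delta\partial_b\psi)\in\cK$, and $(w_\delta-\kappa)/2\in\cK$ by convexity. Divide by $|\delta|$ and let $\delta\to\pm0$. We get $Y_A\psi+\kappa\partial_b\psi\in\cS$. Consequently $\cS$ contains the set $\mathcal O$ of all iterated derivatives of the $x_i$ along $Y_A$ and $Bb$.

\emph{5. $\cS$ determines $F$.} Suppose that $(x_0,A)$ and $(x_0,A')$ are not separated by $\cS$. In the ring of analytic germs at $x_0$, let $\mathcal I$ be the ideal generated by the differences $\psi_A-\psi_{A'}$, $\psi\in\mathcal O$. Its elements vanish at $x_0$, and it contains the components of $Y_A-Y_{A'}$. It is preserved by $\partial_b$. It is also preserved by $Y_A$, since
\[
Y_A(\psi_A-\psi_{A'})=(Y_A\psi_A-Y_{A'}\psi_{A'})-(Y_A-Y_{A'})\psi_{A'} .
\]
The vector fields preserving $\mathcal I$ form a module and a Lie algebra. They include $f_A$ and all $\partial_b^jf_A$. For large $j$ the latter is a nonzero multiple of $B(e^s,2^je^{2s},\dots,r^je^{rs})$. By the Vandermonde determinant, they include the columns of $B$. Hence they include $Ax$, and the columns of all $A^jB$. By controllability, $\mathcal I$ is preserved by all partial derivatives. Therefore $\mathcal I=0$.

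So $Y_A=Y_{A'}$ near $x_0$. With $\lambda=\nu_A/\nu_{A'}>0$ this gives $F_Ax=\lambda(x)F_{A'}x$, so $\lambda$ is rational. If $r\ge2$, take $l\ne0$ orthogonal to $b$. Then $l\cdot(G_Ax+u_0)=\lambda\,l\cdot(G_{A'}x+u_0)$. Since $l\cdot u_0$ is not rational, $\lambda\equiv1$. If $r=1$, the components of $F_{A'}x$ include two independent linear forms, and unique factorization shows that $\lambda$ is constant. In both cases $A$ and $A'$ give the same $F\in P$. Steps 2 and 3 finish the proof.
\end{proof}

The next lemma gives almost the whole control ball when the clock depends on $y$ alone. It is needed only for $C_*$ close to $1$.

\begin{lemma}\label{full}
Suppose that $\lambda_A\equiv1$ was chosen in Section 2. Let $V=\R^r$, $u_0=0$, $M=1$, $0<\eta<1/10$, and $|G_Ax|\le\eta/r$ on $W$. If $k^*(x,F)$ is continuous and $|k^*|\le1-3\eta$, then $w^*=k^*/\nu_A\in\cK$.
\end{lemma}

\begin{proof}
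Let $b,b_2,\dots,b_r$ be an orthonormal basis and $\kappa\ge0$. Apply Lemma \ref{rules}(iii) to each component of the correction
\[
(1-\eta)\,b\sin2\pi\omega(b\cdot v-\kappa\tau)+\frac\eta r\sum_{i\ge2}b_i\sin(2\pi\omega\,b_i\cdot v).
\]
We obtain $qb\in\cK$, where $q(x,A)\le\kappa$, with equality wherever $\nu_A\kappa\le1-2\eta$. In particular $0\in\cK$.

Fix $d>0$ with $2d\max\nu_A\le\eta$. Choose vectors $a_1,\dots,a_N$ with $0<|a_1|<\dots<|a_N|$ such that each value of $w^*$ is within $d$ of one of them. Put
\[
E_j=\{|w^*-a_j|\le d\},\qquad E_j'=\{|w^*-a_j|\ge2d\}.
\]
\emph{Claim.} If $w\in\cK$ and $\max|w|<|a_j|$, then $\cK$ contains a slope which differs by an arbitrarily small amount from $(1-\alpha)w+\alpha a_j$, for some function $\alpha\in[0,1]$ equal to $1$ on $E_j$ and to $0$ on $E_j'$.

Start from $w=0$ and apply the claim for $j=1,\dots,N$. The hypothesis is preserved because the norms $|a_j|$ increase strictly. The result is within $3d$ of $w^*$. Since $d$ is arbitrary, the lemma follows.

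To prove the claim, put $\kappa=|a_j|$ and $b=a_j/\kappa$. Apply Lemma \ref{imit} with a small special $u_0$, with $M=1/2$, and with the clock $t\tau$ for a small fixed $t>0$. For any continuous $\phi(x,F)\in[0,t]$ it gives a slope $\tilde w\in\cK$, bounded independently of $\phi$, with $b\cdot\tilde w=-\phi$. Since $w^*$ is a function of $(x,F)$, we can choose $\phi\in[\delta^3,t]$ equal to $\delta^3$ on $E_j$ and to $t$ on $E_j'$. Put
\[
w_1=(1-\delta)qb+\delta\tilde w\in\cK,\qquad \sigma=(1-\delta)\kappa\tau-b\cdot v .
\]
Under $w_1$ we have $\sigma'\ge\delta\phi$. Outside $E_j'$ we have $q=\kappa$, so there $\sigma'=\delta\phi$ and $w_1=a_j+O(\delta)$. Under $w$, the derivative $\sigma'$ lies between two positive constants independent of small $\delta$.

Let $\chi$ be a periodic cutoff equal to $1$ on an interval of length $\delta^2$ and supported in one of length $2\delta^2$. For the slopes $(1-\chi(\omega\sigma))w+\chi(\omega\sigma)w_1$ we have $U>0$. Lemma \ref{rules} gives
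\[
(1-\alpha)w+\alpha w_1\in\cK,\qquad \frac{\alpha}{1-\alpha}=\frac{\int\chi U^{-1}d\vt}{\int(1-\chi)U^{-1}d\vt}.
\]
The denominator lies between positive constants. The numerator is at least $\delta^{-2}$ on $E_j$ and at most $2\delta/t$ on $E_j'$. Taking $\delta$ small proves the claim.
\end{proof}

\subsection{A common direction at the rest points}

On $Z$ no function of $y$ can serve as a clock, so a clock must be created by the control. This requires one control direction that suits all the systems which are at rest at a given point. We obtain it by changing the controllability function.

Let $X$ be a punctured open ball centered at the origin. A quantity is called \emph{negligible} if the construction can make it smaller than any prescribed positive continuous function on $X$.

\begin{lemma}\label{corr}
Let $z$ be one of the variables $y,v$, and $z'$ the other. For every $\eps_1>0$ there is $K=K(\eps_1,n)$ with the following property. Let $H(x,F,\vt)$ be regular in $(x,\vt)$, periodic in $\vt$, and zero outside a closed set $\Sigma\subset X\times P$. Let $e(x,F)$ be a regular unit vector in the $z$-space, defined near $\Sigma$. Put $\bar H=\int H\,d\vt$ and $\|H\|=\max_\vt|\partial_\vt H|$. Then there are a smooth $\Phi(x)$ and a regular $\psi(x,F)$, zero outside $\Sigma$, such that $\psi$ and $\nabla_{z'}\psi$ are negligible and, up to negligible terms,
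\[
|H(x,F,\Phi(x))+e\cdot\nabla_z\psi-\bar H|\le\eps_1\|H\|,\qquad |\nabla_z\psi|\le K\|H\| .
\]
The same holds with $\cA$ in place of $P$.
\end{lemma}

\begin{proof}
For $a\in[0,1]$ put $\varphi_a(z)=\sum_i3^i\bigl((1-a)\sin z_i+a\sin2z_i\bigr)$. This function is nonconstant on every line. Indeed, its coefficient at the highest frequency along the line is a nonzero multiple of a sum of numbers with distinct moduli $3^i$. So its derivative along a segment has finitely many zeros. Integrate by parts away from these zeros, and use the compactness of the set of $a$, of directions, and of points modulo $2\pi$. We find that the mean of $e^{2\pi ik\varphi_a}$ over segments of length between $1/2$ and $1$ tends to $0$ uniformly as $|k|\to\infty$. By Fej\'er approximation we can fix $k$ so that, for every smooth periodic $S$, the mean of $S(k\varphi_a)$ over any such segment is within $\eps_1\max|S'|$ of $\int S\,d\vt$.

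Let $a(\cdot)\in[0,1]$ be smooth, equal to $1$ near $1/2$ and to $0$ near $1$. For $2^{-j-1}\le l\le2^{-j}$ put $\varphi(z,l)=k\varphi_{a(2^jl)}(2^jz)$. This function is smooth for $l>0$, and its first derivatives are $O(k/l)$. Treating $x,z,l$ as independent variables, set
\[
\tilde\psi=\int_0^l\Bigl(1-\frac tl\Bigr)(H-\bar H)\bigl(x,F,\varphi(z+te,l)\bigr)\,dt .
\]
Integration by parts shows that $(H-\bar H)(x,F,\varphi(z,l))+e\cdot\nabla_z\tilde\psi$ is the mean of $H-\bar H$ over the segment. Its modulus is thus at most $\eps_1\|H\|$. Also $|\nabla_z\tilde\psi|\le K\|H\|$. Locally uniformly in $x$, we have $\tilde\psi=O(l)$, $\nabla_x\tilde\psi=O(l)$ and $\partial_l\tilde\psi=O(1)$. A partition of unity with small coefficients gives a smooth $l(x)>0$ such that $l$ and $\nabla l$ are negligible. Substituting $z=z(x)$ and $l=l(x)$ in $\varphi$ and $\tilde\psi$ gives $\Phi$ and $\psi$.
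\end{proof}

Put $\cE=\{(x,F)\in X\times P:\ Fx=0\}$.

\begin{lemma}\label{turn}
Let $r\ge2$. There is $\delta_0>0$, depending only on $P$, with the following property. Let $\Theta$ be any regular function with $p\ne0$ on $\cE$, and let $g:\cE\to\R^r$ be continuous with $|g|=1$. Then there are a smooth $O:X\to SO(r)$, independent of $F$, and a regular $\Theta'$, equal to $\Theta$ outside any given neighborhood of $\cE$, such that $\Theta'-\Theta$ and $D\Theta'-D\Theta$ are negligible, $|p'-p|\le|p|/2$, and
\[
p'\cdot Og\ge p\cdot g+2\delta_0|p|\qquad\text{on }\cE .
\]
\end{lemma}

\begin{proof}
By uniform approximation we may assume that $g$ is regular near $\cE$. In this proof $c,C$ are positive constants depending only on $P$. Fix a smooth periodic skew-symmetric matrix $\Omega(\vt)$ with mean zero whose values span all skew-symmetric matrices. For small $\beta>0$ put
\[
N=FB,\qquad g_\vt=e^{\beta\Omega(\vt)}g,\qquad m_\vt=\frac{Ng_\vt}{(|Ng_\vt|^2+\beta^4)^{1/2}} .
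\]
The vectors $g$ and $\Omega(\vt)g$ span $\R^r$, and $N\ne0$. Hence $|Ng|+\int|N\Omega g|\,d\vt\ge c$. The integral $\int|Ng+\beta N\Omega g|\,d\vt$ is at least $|Ng|$, and at least $\beta\int|N\Omega g|\,d\vt-|Ng|$. It is therefore at least $c\beta/3$. Since $m_\vt\cdot Ng_\vt\ge|Ng_\vt|-\beta^2$, we get $\int m_\vt\cdot Ng_\vt\,d\vt\ge c\beta/4$ for small $\beta$.

Let $\zeta$ be a regular cutoff equal to $1$ near $\cE$. We take its support inside the given neighborhood, where $g$ is defined and $p\ne0$. For a constant $\kappa\in(0,1]$ fixed below, put
\[
H=\zeta\,\bigl(p\cdot g_\vt+\kappa|p|\,m_\vt\cdot Ng_\vt\bigr).
\]
Then $\|H\|\le C\beta|p|$, and on $\cE$ we have $\bar H\ge p\cdot g+(c\kappa\beta/4-C\beta^2)|p|$. Lemma \ref{corr}, with $z=v$ and $e=g$, gives $\Phi$ and $\psi$. Fix a smooth compactly supported $\chi$ with $\chi(0)=1$. Take $l(x)>0$ with $l$ and $\nabla l$ negligible, and set
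\[
O=e^{\beta\Omega(\Phi)},\qquad \psi_1=\kappa\zeta|p|\,\chi\bigl(Fx/l(x)\bigr)\,m_\Phi\cdot Fx,\qquad \Theta'=\Theta+\psi+\psi_1 .
\]
On the support of $\psi_1$ we have $Fx=O(l)$. So $\psi_1$ and $D\psi_1$ are negligible, and $|\nabla_v\psi_1|\le C\kappa|p|$ up to a negligible term. Fix $\kappa$ with $C\kappa\le1/5$. On $\cE$ we have $\nabla_v\psi_1=\kappa|p|N^*m_\Phi$. Hence there, up to negligible terms,
\begin{align*}
p'\cdot Og&=H(x,F,\Phi)+g\cdot\nabla_v\psi+(Og-g)\cdot\nabla_v\psi\\
&\ge p\cdot g+\bigl(c\kappa\beta/4-C\eps_1\beta-C(1+K)\beta^2\bigr)|p| .
\end{align*}
Choose first $\eps_1$, and then $\beta$, so small that the last bracket is positive and $K\|H\|\le|p|/5$. Since $p\ne0$ on $\supp\zeta$, the negligible terms can be made smaller there than any fixed multiple of $|p|$. This proves the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{scalar}}

We speak of the \emph{sharp case} if the additional hypothesis of the relevant theorem holds. Then $\lambda_A=1$ and every $F_AB$ is injective, so $Z\subset\{|v|<R|y|\}$ for some $R$. In the sharp case put $\Gamma=\{|v|<2R|y|\}$, and otherwise put $\Gamma=\R^n\setminus\{0\}$.

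Fix $\eps$, and take $\Theta$ and $C$ from Lemma \ref{theta}. Fix $\eta\in(0,1/10)$ with $(1+\eta)^{2C}\le1+\eps$. A large constant $\Lambda$ will be chosen in Step 3. The radius of $X$ is taken small after that.

\medskip\noindent\emph{Step 1. A function for which a small control suffices in $\Gamma$.}
Put $\Theta_0=\Theta\circ\Psi$. Outside the sharp case let $\Psi(x)=\Lambda x$. In the sharp case let
\[
\Psi(x)=(1+\eta)\bigl(y,\ \ell(|v|/|y|)\,v\bigr).
\]
Here $\ell(t)$ is smooth and nonincreasing, equals $\Lambda$ for $t\le2R$, equals $1$ for large $t$, and satisfies $|t\ell'(t)|\le\eta/4$. We claim that in $X$
\begin{equation}\label{t0}
D\Theta_0\le-(1-2\eps)+
\begin{cases}|p_0|/\Lambda&\text{in }\Gamma,\\ (1-\eta/2)|p_0|&\text{outside }\Gamma,\end{cases}
\qquad\quad \Theta_0\le C_1T^*,
\end{equation}
where $C_1$ is a constant, equal to $(1+\eps)^2$ in the sharp case.

For $\Psi=\Lambda x$ this follows from Lemma \ref{theta}(a),(b). In the sharp case the symmetric matrix $\partial(\ell v)/\partial v$ equals $\Lambda I$ in $\Gamma$, and its eigenvalues are everywhere at least $1-\eta/4$. So $|p(\Psi x)|$ is bounded by the terms in the brace. Next, $(\ell-1)|v|=O(|y|)=O(\Theta_0^2)$. By Lemma \ref{theta}(c),
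\[
D\Theta_0(x)=D\Theta(\Psi x)-(1+\eta)(\ell-1)\,v\cdot B^*\hat F^*\nabla\Theta(\Psi x)+O(|x|)=D\Theta(\Psi x)+o(1).
\]
Since $p$ is bounded, we also have $\Theta_0(x)=\Theta((1+\eta)x)+O(\Theta_0^2)$. Now (a) and (b) give \eqref{t0}.

\medskip\noindent\emph{Step 2. The common direction.}
We construct an open cone $\Gamma_0\supset Z$, whose closure in $\R^n\setminus\{0\}$ lies in $\Gamma$, and a number $c_1\in(0,1]$, both independent of $\Lambda$. We also construct a smooth unit vector $g(x)$ on $\Gamma_0\cap X$ and a regular $\Theta_1$, equal to $\Theta_0$ outside $\Gamma_0$. The differences $\Theta_1-\Theta_0$ and $D\Theta_1-D\Theta_0$ will be negligible, and
\begin{equation}\label{dir}
|p_1|\ge c_1|p_0|\ \text{ on }X\times P,\qquad p_1\cdot g\ge c_1|p_1|>0\ \text{ on }\cE .
\end{equation}

Let $r=1$. The vectors $B,\dots,\hat F^{n-2}B$ span the hyperplane of Theorem \ref{scalar}. Let $\xi$ be its unit normal. By hypothesis we can choose $\Gamma_0$ on which $|\xi\cdot x|/|x|$ is bounded away from zero for all $F$. Since $\xi\perp B$, Lemma \ref{theta}(c) gives $|\Psi x|=O(\Theta_0^n)$ there. Hence $D\Theta(\Psi x)=O(\Theta_0)$, and $p_0\ne0$ by (a). As $P$ is connected, $g=\operatorname{sign}p_0$ does not depend on $F$. We take $\Theta_1=\Theta_0$ and $c_1=1$. In this case the second inequality of \eqref{dir} holds on all of $(\Gamma_0\cap X)\times P$.

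Let $r\ge2$. By (a) there is $\delta>0$ such that $p(x,F)\ne0$ if $|x|=\rho_1$ and $|Fx|<\delta$. Since $P$ is convex, a partition of unity gives a smooth $F(x)\in P$ with $|F(x)x|<\delta$ near $Z$ on this sphere. Let $g^\circ$ be the direction of $p(x,F(x))$, extended by homogeneity of degree $0$ to a small cone $\Gamma_0\supset Z$. For $(x,F)\in\cE$ we move the argument of $p$ in three stages.
\begin{enumerate}
\item[1)] In the sharp case, go along the segment from $\Psi x$ to $(1+\eta)x$. Here $D\Theta=O(\Theta)$ by (c).
\item[2)] Go along the ray of $x$ to the sphere of radius $\rho_1$. Here $D\Theta=0$.
\item[3)] At the endpoint, change $F$ linearly to $F(x)$.
\end{enumerate}
Along the way $p\ne0$. This joins $p_0/|p_0|$ to $g^\circ(x)$ by a path on the unit sphere which depends continuously on $(x,F)$. Its length is bounded independently of $\Lambda$, by (d) for the first two stages and by compactness for the third. Divide the path into equal parts with respect to length plus parameter. We get continuous unit fields $g_0=p_0/|p_0|,\ g_1,\dots,g_J=g^\circ$ on $\cE$ with $|g_{j+1}-g_j|\le\delta_0$, where $J$ does not depend on $\Lambda$.

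Put $\Theta^{(0)}=\Theta_0$ and $O_0=I$. Apply Lemma \ref{turn} to $\Theta^{(j)}$ and $O_jg_j$, changing the function only over $\Gamma_0$. Call the result $\Theta^{(j+1)}$, and put $O_{j+1}=OO_j$. Then on $\cE$
\[
p^{(j+1)}\cdot O_{j+1}g_{j+1}\ge p^{(j)}\cdot O_jg_j\ge\dots\ge|p_0| .
\]
So \eqref{dir} holds with $\Theta_1=\Theta^{(J)}$, $g=O_Jg^\circ$ and $c_1=2^{-J}$.

\medskip\noindent\emph{Step 3. Clocks and local controls.}
From now on $p$ means $p_1$. Fix a smooth cutoff $\zeta(x)$, homogeneous of degree $0$, supported in $\Gamma_0$ and equal to $1$ on an open cone $\Gamma_1\supset Z$. For $x\notin\Gamma_1$ the convex set $\{F_Ax:A\in\cA\}$ is at a distance comparable to $|x|$ from zero. So near such a point there is a clock depending only on $y$, with $\max\nu_A/\min\nu_A\le L_0$. Here $L_0\ge10$ is independent of the point and of $\Lambda$. Put
\[
\gamma=1-3\eps,\qquad \mu=\frac{\max\lambda_A}{c_1\Lambda},\qquad \mu_1=\frac{6\mu}{c_1},\qquad u_0=-\mu_1\zeta g .
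\]
Choose $\Lambda$ so that $\mu_1\le1/(24L_0r)$ and $\mu\le\eta/(16r)$. Take $X$ so small that $|G_Ax|\le\mu$ in it.

Let $E$ be the derivative of $\Theta_1$ under the control $u_0$. Let $\mathcal N$ be the open set where $x\in\Gamma_1$ and $p\cdot g>c_1|p|/2$; it contains $\cE$. By \eqref{t0} and \eqref{dir},
\begin{equation}\label{E}
E\le-\gamma+\begin{cases}-\mu|p|&\text{on }\mathcal N,\\ 2\mu_1|p|&\text{in }\Gamma,\\ (1-\eta/2+\mu)|p|&\text{outside }\Gamma.\end{cases}
\end{equation}
Every point $x_0\in X$ has a small neighborhood, relatively compact in $X$, of one of three kinds.

\emph{First kind: contained in $\Gamma_1$.} If $r\ge2$, take an orthonormal basis whose vectors $b$ all satisfy $|b\cdot g(x_0)|=r^{-1/2}$. For each $b$, let $g^\perp$ be the component of $g(x_0)$ orthogonal to $b$. The clock $-g^\perp\cdot v$ is not affected by corrections along $b$, and its speed lies in $[\mu_1/5,2\mu_1]$. If $r=1$, no correction is used.

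\emph{Second kind: contained in $\Gamma$, with $x_0\notin\Gamma_1$.} Take any orthonormal basis and the clock depending on $y$.

\emph{Third kind: disjoint from $\Gamma_0$, with $x_0\notin\Gamma$.} This occurs only in the sharp case, and $u_0=0$ there. Take $V=\R^r$ and the clock depending on $y$.

Choose a locally finite refinement of this cover with multiplicity at most $n+1$, and a subordinate smooth partition of unity. Split each function of the first two kinds into $r$ equal parts, one for each basis vector $b$. We get a partition of unity $\alpha_1,\alpha_2,\dots$ with at most $r(n+1)$ nonzero terms at each point. To each index $i$ we attach an additional control $k_i(x,A)$.

For the first two kinds, scale the clock so that $1/(4L_0)\le\nu_A\le1/4$, and take $M=1/2$. Let $k_i\in\R b$ be the control that produces the slope $-b\cdot p/(|b\cdot p|+\eps)$. Since $|s(f_A)|\le2\mu_1$, we have
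\[
p\cdot k_i\le-H_i^0+\eps,\qquad H_i^0=|b\cdot p|/(8L_0).
\]
For the third kind let $k_i$ produce $\dot v=-(1-3\eta/16)\,p/(|p|+\eps)$. The same inequality then holds with $H_i^0=(1-\eta/4)|p|$. For the first kind with $r=1$ put $k_i=0$ and $H_i^0=0$. Such indices occur only in $\Gamma_1$, where for $r=1$ all pairs $(x,F)$ belong to $\mathcal N$.

Choose regular $H_i$ with $H_i^0\le H_i\le H_i^0+\eps$. From \eqref{E} and the choice of $\Lambda$,
\begin{equation}\label{gain}
E-\sum_i\alpha_iH_i\le-\gamma-\mu|p|\qquad\text{outside }\mathcal N .
\end{equation}

\medskip\noindent\emph{Step 4. Making the cells disjoint.}
Put $d=\mu/(4r(n+1)+1)$, $a_0=0$ and $a_i=\alpha_1+\dots+\alpha_i$. For $\vt\in[0,1]$, and then periodically, define
\[
\beta_i(x,\vt)=\Pi\Bigl(\frac{\vt-a_{i-1}(x)}d\Bigr)\Pi\Bigl(\frac{a_i(x)-\vt}d\Bigr),\qquad H=\sum_i\beta_iH_i\ge0 .
\]
The supports of the $\beta_i$ are disjoint. Moreover $\|H\|=O((|p|+\eps)/d)$, and
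\begin{equation}\label{mean}
\bar H\ge\sum_i\alpha_iH_i-(\mu-d)(|p|+\eps).
\end{equation}
Let $\zeta_1$ be a regular cutoff equal to $0$ near $\cE$ and to $1$ outside $\mathcal N$. Apply Lemma \ref{corr} with the parameter $A$, with $z=y$ and $e=F_Ax/|F_Ax|$, to the function $\zeta_1H/|F_Ax|$. For small $\eps_1$ we get $\Phi$ and $\psi$ such that, up to a negligible term,
\[
|\zeta_1H(\Phi)+\nabla_y\psi\cdot F_Ax-\zeta_1\bar H|\le d(|p|+\eps).
\]
Put
\[
\Theta_2=\Theta_1-\psi,\qquad \chi_i(x)=\beta_i(x,\Phi(x)),\qquad u^*=u_0+\sum_i\chi_ik_i .
\]
We may assume $|\Theta_2-\Theta_0|\le\eps\Theta_0$. Since $\nabla_v\psi$ is negligible and $H\ge0$, under $u^*$ we have
\[
\dot\Theta_2\le E-\zeta_1\bar H+d(|p|+\eps)+3\eps\le-\gamma+4\eps .
\]
The last inequality follows from \eqref{E} on $\mathcal N$, and from \eqref{gain} and \eqref{mean} elsewhere.

\medskip\noindent\emph{Step 5. Removing the dependence on $A$.}
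The supports of the $\chi_i$ are compact, disjoint and locally finite in $X$. Surround them by disjoint compact neighborhoods $W_i$ inside the corresponding sets of the cover. Near each $W_i$ that carries a direction $b$, replace $u_0$ by a very close special control, keeping the slope prescribed by $k_i$. This can be done so that $|u_0|\le1/2$, the conditions $\nu_A>0$ and $|s(f_A)|+\nu_A<1/2$ persist there, and $\dot\Theta_2\le-\gamma+5\eps$ under $u^*$.

The slope of each $k_i$ can be imitated in $W_i$, by Lemma \ref{imit} or by Lemma \ref{full} with $\eta/16$ in place of $\eta$. By Lemma \ref{rules}(ii), the slope $w$ of $u^*$ can be imitated in $W_i$ by corrections supported in $\supp\chi_i$. Add one such correction to $u_0$ for each $i$. This gives a smooth control $u(x)$ on $X$, independent of $A$, with $|u|\le1$.

On an arc in $W_i$ of duration $\Delta t$, the increment of $\Theta_2$ under $u$ is at most
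\[
-(\gamma-5\eps)\Delta t+\int p_2\cdot(s'-w)\,d\tau .
\]
Integration by parts and \eqref{defect} make the integral smaller than any given $\delta_i>0$. Travel between $\supp\chi_i$ and $\partial W_i$ takes a time at least $t_i>0$, whatever the control with $|u|\le1$. Choose $\delta_i\le\eps t_i$ and $\delta_i\le\eps\min_{W_i\times\cA}\Theta_2$.

Consider a trajectory lying in $X$ on $[0,t]$. Each maximal stay in $W_i$ that meets $\supp\chi_i$ either lasts at least $t_i$ or is the whole of $[0,t]$. Outside these stays $u=u^*$. Therefore
\[
0<\Theta_2(x(t))\le(1+\eps)\Theta_2(x_0)-(1-9\eps)t .
\]
For small $x_0$ this keeps the trajectory inside the ball of half the radius of $X$. It can leave $X$ only through the origin, and it must do so by the time
\[
\frac{(1+\eps)^2}{1-9\eps}\,\Theta_0(x_0)\le\frac{(1+\eps)^2C_1}{1-9\eps}\,T^*(x_0,A).
\]
Cut $u$ off outside that smaller ball and put $u(0)=0$. This proves \eqref{opt}. In the sharp case the constant is $(1+\eps)^4/(1-9\eps)$, which tends to $1$ as $\eps\to0$. \qed

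\begin{remark}
Take the system $\dot x=(A_0+K+R)x+B_0u$ of \cite{KR} with $r\ge2$ and a constant matrix $R$. Let $|r_{ij}|\le\Delta$ at an arbitrary prescribed set of positions, and $r_{ij}=0$ elsewhere. By Theorem \ref{main}, the synthesis is solvable exactly when $\Delta$ is less than the size of the smallest such perturbation that destroys controllability. If every block has order at least $2$ and $\Delta$ is small, any $C_*>1$ is attainable.
\end{remark}

\begin{remark}
If $B$ is also unknown, and $(A,B)$ ranges over a compact convex set of controllable pairs with at least two inputs, Theorem \ref{main} applies after one integrator is added to each input.
\end{remark}

\begin{remark}
The theorems are existence results. The feedback oscillates on very fine scales and uses the exact state; no robustness to measurement noise is claimed. We do not know whether the additional hypotheses used for $C_*$ close to $1$ can be removed.
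\end{remark}

\subsection{An obstruction for scalar control}

Consider the three-dimensional system
\begin{equation}\label{osc}
\dot y=iy+av,\qquad \dot v=u,\qquad y,a\in\mathbb C,\quad v,u\in\R,\quad |a-1|\le\Delta .
\end{equation}
It is controllable exactly when $a\ne0$. If we append an independent equation $\dot v_2=u_2$, then by Theorem \ref{main} the synthesis is solvable exactly for $\Delta<1$. Without this equation the range is smaller.

\begin{theorem}
For system \eqref{osc} the local robust feedback synthesis, in the sense of Definition \ref{def}, is solvable if $\Delta<1/\sqrt2$ and is not solvable if $\Delta>1/\sqrt2$.
\end{theorem}

\begin{proof}
The cone $Z$ consists of the points $y=ia'v$ with $v\ne0$ and $|a'-1|\le\Delta$. The plane spanned by $B$ and $AB$ is $\{y\in\R a\}$. For $\Delta<1/\sqrt2$ the angle between $a$ and $a'$ is less than $\pi/2$, so Theorem \ref{scalar} applies.

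For the second statement we may assume $1/\sqrt2<\Delta<1$. Suppose that $u$ is a solution. A zero of $u$ on $Z$ is a rest point for some $a'$. So near the origin $u$ has a constant sign on the connected cone $Z_+=Z\cap\{v>0\}$. The numbers $a_\pm=(1\pm i)/2$ are interior to the disc, and $ia_-=a_+$, $ia_+=-a_-$. In the coordinates $y=a(z_2+iz_1)$ the system is
\[
\dot z_1=z_2,\qquad \dot z_2=v-z_1,\qquad \dot v=u .
\]
For $a=a_\pm$, the point $(z_1,z_2,v)=(0,\pm1,1)$ is interior to $Z_+$. Fix a small $d>0$.

Let $u>0$ on $Z_+$. Take $a=a_+$ and start at $(-\delta,0,0)$. For small $\delta>0$ the arrival time $T$ is less than $d/2$, and the trajectory stays near the origin. Let $m=\max z_2>0$ be attained at $t_0$. Since $z_1(0)<0$ and $z_1(T)=0$, we have $|z_1|\le mT$. The mean of $\dot z_2$ on $[0,t_0]$ exceeds $m$, and $\dot z_2(t_0)=0$. So there is a last moment $t_1<t_0$ with $\dot z_2=m$, and $z_2\ge m(1-T)$ on $[t_1,t_0]$. Let $t_2$ be the first moment after $t_1$ with $\dot z_2=(1-d)m$. On $[t_1,t_2]$ the state divided by $m$ is within $O(d)$ of $(0,1,1)$, so $\dot v>0$. But $v(t_2)-v(t_1)\le-dm+2mT<0$, a contradiction.

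Let $u<0$ on $Z_+$. Take $a=a_-$, start at $(\delta,0,0)$, and let $m=\max(-z_2)$ be attained at $t_0$. Again $|z_1|\le mT$. Let $t_2$ be the first moment after $t_0$ with $\dot z_2=m$, and $t_1$ the last moment before $t_2$ with $\dot z_2=(1-d)m$. On $[t_1,t_2]$ the state divided by $m$ is within $O(d)$ of $(0,-1,1)$, so $\dot v<0$. But $v(t_2)-v(t_1)\ge dm-2mT>0$, again a contradiction.
\end{proof}

\subsection{Stopping coupled pendulums with unknown stiffness and friction}

In the example of \cite{KR} each pendulum has its own force, and the unknown coefficients lie in the rows containing controls. We consider linearized systems in which one pendulum is not actuated. The angles are denoted by $q_j$.

\emph{The first case.} Two pendulums are joined by a spring with viscous friction, and one force acts:
\[
\ddot q_1=G_1x+u,\qquad \ddot q_2=-aq_2+k(q_1-q_2)+d(\dot q_1-\dot q_2).
\]
The numbers $a>0$, $k>0$, $d$ and the entries of the row $G_1$ are unknown constants from arbitrary compact intervals. If the coordinates are ordered as $q_2,\dot q_2,q_1,\dot q_1$, the coefficient $d$ appears above the superdiagonal, as $\rho$ does in \eqref{ex}. Put $z=kq_2-d\dot q_2+d^2(q_1-q_2)$. Then
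\[
\dot z=k\dot q_2+daq_2-dk(q_1-q_2),\qquad \ddot z=da\dot q_2-kaq_2+k^2(q_1-q_2).
\]
The velocity $\dot q_1$ first appears in $\dddot z$, with the coefficient $k^2+d^2a>0$. So the system is controllable, and $B,AB,A^2B$ span the hyperplane $z=0$. A rest point for parameters $a',k'$ has zero velocities and is proportional to $q_1=a'+k'$, $q_2=k'$. At this point $z=kk'+d^2a'>0$. The matrices $F_A$ share the nonzero rows which say that velocities are derivatives of angles, so distinct ones are not proportional. Theorem \ref{scalar} applies with every $C_*>1$.

\emph{The second case.} Three pendulums form a chain, and forces with $u_1^2+u_3^2\le1$ act on the outer ones:
\[
\ddot q_j=G_jx+u_j\quad(j=1,3),\qquad
\ddot q_2=-aq_2+\sum_{j=1,3}\bigl(k_j(q_j-q_2)+d_j(\dot q_j-\dot q_2)\bigr).
\]
Again all the coefficients are unknown constants from arbitrary compact intervals, with $a>0$ and $k_j>0$. An uncontrollable eigenvalue $\lambda$ would satisfy $k_j+d_j\lambda=0$ and $\lambda^2+a=0$, which is impossible. Also $\rank(B,AB)=4$. Theorem \ref{main} applies with every $C_*>1$.

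In both cases, however wide the intervals are, one bounded static feedback stops all sufficiently small oscillations in a time that exceeds the optimal time for the true parameters by at most a prescribed fraction.

\end{document}
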